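\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\bigskip}

\newcommand{\ep}{\varepsilon}
\newcommand{\N}{\mathbb N}
\newcommand{\Ninf}{\N\cup\{\infty\}}
\newcommand{\E}{\mathbf E}
\newcommand{\prob}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}

\begin{document}

\title{The Optimal Order of Continuity for Causal Conversions of Random Stopping Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every randomized stopping time in discrete time can be converted into an equivalent mixed stopping time.
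We ask how continuous this conversion can be when it is causal, that is, when the decision at time $n$ does not use the stopping probabilities of later times.
For inputs with horizon $T$ at total variation distance at most $\ep$, we prove that the best guarantee on the probability that the outputs differ is, for small $\ep$, of order
$\ep\min\{\sqrt T,\ \ln(1/\ep)/\ln\ln(1/\ep)\}$.
One conversion attains this order for all $T\le\infty$ and all $\ep$. Neither of the two standard constructions does.
\end{abstract}

\section{Introduction}

A decision maker who wishes to stop at random can specify the probability of stopping at each time (a randomized stopping time, Chalasani and Jha (2001)), toss a coin at each time (a behavior stopping time, Yasuda (1985)), or let a number $r\in[0,1]$ drawn in advance select an ordinary stopping time (a mixed stopping time, Aumann (1964)).
Solan, Tsirelson, and Vieille (2012) proved, in the spirit of Kuhn (1953), that the three descriptions generate the same joint laws of the state and the time of stopping. Shmaya and Solan (2014) treated continuous time.

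These theorems convert one stopping time at a time. Once every randomized stopping time has been converted, however, all of them are driven by the same number $r$, and one can ask whether a small change in the stopping probabilities is likely to leave the realized time unchanged. This matters to a decision maker who revises her plan after $r$ was drawn, and to anyone who compares two plans by simulation with common random numbers.

Solan, Tsirelson, and Vieille use two constructions. The first compares $r$ with the cumulative stopping probability, and the second compares a new random number with the hazard rate at each time. The two are equivalent, yet they respond differently to a perturbation. In this paper we find the best possible response among \emph{causal} conversions, those whose decision at time $n$ uses only the stopping probabilities up to time $n$. The table gives, up to absolute constants and for small $\ep$, the worst-case probability that a perturbation of size $\ep$ in total variation changes the realized time, when the horizon is $T\le\infty$.
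\[
\begin{array}{ll}
\text{cumulative probabilities} & \ep\min\{T,\ 1/\ep\}\\[4pt]
\text{hazard rates} & \ep\min\{T,\ \ln(1/\ep)\}\\[4pt]
\text{best causal conversion}\qquad & \ep\min\Bigl\{\sqrt T,\ \dfrac{\ln(1/\ep)}{\ln\ln(1/\ep)}\Bigr\}
\end{array}
\]
The last line is our main result, and it holds on every filtered probability space. In particular, no causal conversion is Lipschitz, and the best Lipschitz constant for horizon $T$ is of order $\sqrt T$. The obstruction does not come from any single pair: two given stopping times can always be converted with no loss. When every period surely brings new information, as with coin tosses, the lower bound also applies to every conversion whose output at a state depends on the input only through its value at that state.

The closest earlier work concerns \emph{correlated sampling}. Broder (1997), Kleinberg and Tardos (2002), and Holenstein (2007) developed ways to couple all distributions on a set so that any two at distance $\ep$ disagree with probability at most $2\ep/(1+\ep)$. Bavarian et al.\ (2020) and Angel and Spinka (2019) studied the optimality of this bound, and Li and Anantharam (2019) considered a related problem for Brownian motions. The correlated sampling schemes inspect the whole distribution before choosing a point. Applied state by state they do not in general produce stopping times, because future stopping probabilities depend on future information. Our result gives the order of the optimal error in correlated sampling when the distribution is revealed one atom at a time. We know of no earlier treatment of this problem.

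A different constraint of non-anticipation defines the adapted total variation distance, which Eckstein and Pammer (2024) and Acciaio, Hou, and Pammer (2025) compared with the ordinary one. There one couples two known laws, and the constraint concerns their realizations. Here the randomness is available at the outset, and the constraint concerns the law itself.

Section \ref{sec:coupling} poses the problem without a filtration and analyzes the two standard constructions. Section \ref{sec:model} defines conversions and states the upper and lower bounds, which are proven in Sections \ref{sec:upper} and \ref{sec:lower}. Section \ref{sec:games} draws consequences for stopping problems and stopping games.

\section{Coupling Integer-Valued Random Variables}\label{sec:coupling}

Let $\N=\{1,2,\dots\}$, and let $\la$ be Lebesgue measure on $I=[0,1]$. Write $\Delta$ for the set of probability distributions $p=(p_n)$ on $\Ninf$, and set
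\[
s_n(p):=1-p_1-\dots-p_n,\qquad d(p,q):=\frac12\sum_{n\in\Ninf}|p_n-q_n|,
\]
with $s_0(p)=1$. For $T\in\Ninf$ let $\Delta_T$ consist of those $p$ for which $p_n=0$ whenever $T<n<\infty$. Thus $\Delta_\infty=\Delta$.

\begin{definition}
A \emph{causal coupling} is a family $(N_p)_{p\in\Delta}$ of random variables on one probability space such that $N_p$ has law $p$, and the events $\{N_p=n\}$ and $\{N_q=n\}$ coincide a.s.\ whenever $n\in\N$ and $p_k=q_k$ for all $k\le n$. Its \emph{modulus} is
\[
w(T,\ep):=\sup\{\prob(N_p\ne N_q)\colon p,q\in\Delta_T,\ d(p,q)\le\ep\},\qquad 0<\ep\le1.
\]
\end{definition}

Since $\prob(N_p\neq N_q)\ge d(p,q)$, we always have $w(T,\ep)\ge\ep$.

\begin{definition}
A \emph{rule} is a Borel function $\Phi:I\times\Delta\to\Ninf$ such that $\Phi(\cdot,p)$ has law $p$ under $\la$ for every $p$, and such that for every $n\in\N$, whether $\Phi(r,p)=n$ is determined by $r$ and $p_1,\dots,p_n$.
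\end{definition}

A rule defines the causal coupling $N_p=\Phi(\cdot,p)$. When describing a rule we freely use countably many independent random variables, since these can be realized as Borel functions of $r$.

Write $p\preceq q$ if $p_n\le q_n$ for every finite $n$. In this case
\begin{equation}\label{eq:order}
d(p,q)=\sum_{n\in\N}(q_n-p_n),\qquad 0\le s_n(p)-s_n(q)\le d(p,q).
\end{equation}
For arbitrary $p,q$ let $p\wedge q\in\Delta$ have mass $\min\{p_n,q_n\}$ at each finite $n$. It precedes both $p$ and $q$, it is within distance $d(p,q)$ of each, and it belongs to $\Delta_T$ if they do. Up to a factor of $2$ it therefore suffices to prove upper bounds for ordered pairs.

\begin{example}\rm
The \emph{quantile rule} is $\Phi(r,p)=\min\{n\colon p_1+\dots+p_n\ge r\}$, where $\min\emptyset=\infty$. Its modulus is $\min\{1,T\ep\}$. Indeed, a disagreement requires $r$ to lie between the $n$th partial sums of $p$ and $q$ for some $n\le T$. Conversely, for finite $T$ let $q$ be uniform on $\{1,\dots,T\}$, and move mass $\min\{\ep,1/T\}$ from $1$ to $\infty$. All $T$ partial sums move by this amount, and they sweep disjoint intervals. The case $T=\infty$ follows.
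\end{example}

The next lemma is used both in the second example and in our construction.

\begin{lemma}\label{lem:hazard}
Let $(x_n)_{n\ge0}$ and $(y_n)_{n\ge0}$ be nonnegative nonincreasing sequences with $x_0=y_0=1$ and $y_nx_{n-1}\le x_ny_{n-1}$ for all $n\in\N$. Let $(U_n)$ be independent and uniform on $(0,1)$, and set
\[
M:=\min\{n\colon U_nx_{n-1}\ge x_n\},\qquad M':=\min\{n\colon U_ny_{n-1}\ge y_n\}.
\]
Then $\prob(M>n)=x_n$, $\prob(M'>n)=y_n$, $M'\le M$, and
\[
\prob(M\ne M')=\E\left[\frac{x_{M-1}-y_{M-1}}{x_{M-1}}\right],
\]
where on $\{M=\infty\}$ the two sequences are replaced by their limits $x_\infty,y_\infty$.
\end{lemma}

\begin{proof}
The laws of $M$ and $M'$ are given by telescoping products. By induction $y_n\le x_n$. If $M'\ge n$ then $x_{n-1}\ge y_{n-1}>0$ and $y_n/y_{n-1}\le x_n/x_{n-1}$, so that $M=n$ forces $M'=n$. Hence $M'\le M$, and whenever $x_{n-1}>0$,
\[
\prob(M=M'=n)=y_{n-1}\Bigl(1-\frac{x_n}{x_{n-1}}\Bigr)=\frac{y_{n-1}}{x_{n-1}}\,\prob(M=n).
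\]
Finally, $\prob(M=M'=\infty)=y_\infty$ and $\prob(M=\infty)=x_\infty$.
\end{proof}

\begin{example}\rm
The \emph{hazard rule} is $N_p=\min\{n\colon U_ns_{n-1}(p)\ge s_n(p)\}$. It is the usual implementation of a behavior stopping time, and its modulus is of order $\ep\min\{T,\ln(e/\ep)\}$.

To see this let $p\preceq q$ in $\Delta_T$ and $\eta=d(p,q)>0$. Lemma \ref{lem:hazard} applies to $x_n=s_n(p)$ and $y_n=s_n(q)$, and bounds the disagreement by $\E[\min\{1,\eta/x_{M-1}\}]$. This is at most $\eta\ln(e/\eta)$ because $\prob(x_{M-1}\le t)\le t$, and at most $(T+1)\eta$ because each value of $M$ contributes at most $\eta$. For the converse suppose $\ep\le1/2$ and let $k=\min\{T,\lfloor\log_2(1/\ep)\rfloor\}$. Take $q_n=2^{-n}$ for $n\le k$ and $q_\infty=2^{-k}$, and obtain $p$ by moving mass $\ep$ from $1$ to $\infty$. Each of the values $M=2,\dots,k,\infty$ contributes at least $\ep/3$ to the expectation in Lemma \ref{lem:hazard}.
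\end{example}

\section{Conversions of Random Stopping Times}\label{sec:model}

From now on $(\Om,\F,P)$ is a probability space with a filtration $(\F_n)_{n\in\N}$ that generates $\F$. We first recall the objects of Solan, Tsirelson, and Vieille (2012) and put distances on them.

\subsection{Distances between Random Stopping Times}

A \emph{randomized stopping time} is a function $\rho:\Om\to\Delta$ such that $\rho_n$ is $\F_n$-measurable for each $n\in\N$. It has \emph{horizon} $T$ if its values lie in $\Delta_T$. A \emph{mixed stopping time} is a jointly measurable $\mu:I\times\Om\to\Ninf$ all of whose sections $\mu(r,\cdot)$ are stopping times. Their \emph{detailed distributions} are the measures on $\Om\times(\Ninf)$ that give $A\times\{n\}$ the mass
\[
\int_A\rho_n\,\mathrm dP\qquad\text{and}\qquad(\la\otimes P)\{(r,\om)\colon\om\in A,\ \mu(r,\om)=n\},
\]
respectively. When these measures agree, $\rho$ and $\mu$ are \emph{equivalent}. Define
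\[
d(\rho,\rho'):=\E_P\bigl[d(\rho(\om),\rho'(\om))\bigr],\qquad D(\mu,\mu'):=(\la\otimes P)(\mu\ne\mu').
\]
The first quantity is the total variation distance between the detailed distributions. Hence $D(\mu,\mu')\ge d(\rho,\rho')$ whenever $\mu$ is equivalent to $\rho$ and $\mu'$ to $\rho'$. A sequential form of the classical maximal coupling shows that for a single pair equality is possible.

\begin{proposition}\label{prop:pair}
Any two randomized stopping times $\rho,\rho'$ have equivalent mixed stopping times $\mu,\mu'$ with $D(\mu,\mu')=d(\rho,\rho')$.
\end{proposition}

\begin{proof}
Given $p,q\in\Delta$ we build $N$ and $N'$ with these laws, using a new uniform variable at each time. We maintain the property that one of the events $\{N\ge n\}$, $\{N'\ge n\}$ contains the other. Suppose that $p_n\ge q_n$; the other case is symmetric. At time $n$ stop both variables on a part of $\{N\ge n,N'\ge n\}$ of probability $q_n$. Stop $N$ alone with further probability $p_n-q_n$, taken from $\{N\ge n>N'\}$ as far as possible and then from the rest of $\{N\ge n,N'\ge n\}$. The property is preserved. Therefore $\prob(N=N'=n)=\min\{p_n,q_n\}$ for finite $n$ and, in the limit, for $n=\infty$. The conditional probabilities used at time $n$ are Borel functions of $(p_k,q_k)_{k\le n}$, so substituting $p=\rho(\om)$ and $q=\rho'(\om)$ yields mixed stopping times.
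\end{proof}

\subsection{Conversions and Their Moduli}

In Proposition \ref{prop:pair} the choice of $\mu$ depends on $\rho'$. We now require one choice to serve for all comparisons.

\begin{definition}
A \emph{conversion} assigns to each randomized stopping time $\rho$ an equivalent mixed stopping time $\mu_\rho$. Its \emph{modulus} is
\[
W(T,\ep):=\sup\{D(\mu_\rho,\mu_{\rho'})\colon\rho,\rho'\text{ have horizon }T,\ d(\rho,\rho')\le\ep\}.
\]
The conversion is \emph{causal} if $\{\mu_\rho=n\}=\{\mu_{\rho'}=n\}$ a.s.\ whenever $n\in\N$ and $\rho_k=\rho'_k$ a.s.\ for all $k\le n$. It is \emph{local} if $\mu_\rho=\mu_{\rho'}$ a.s.\ on $I\times\{\rho=\rho'\}$ for all $\rho,\rho'$.
\end{definition}

Every rule $\Phi$ induces the conversion $\mu_\rho(r,\om)=\Phi(r,\rho(\om))$, which is both causal and local. A general causal conversion has more freedom: it may depend on $P$, and its decision at time $n$ may use the values of $\rho_1,\dots,\rho_n$ at all states.

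For $T\in\Ninf$ and $\ep\in(0,1]$ set
\[
m(\ep):=\min\{m\in\N\colon m!\ge1/\ep\},\qquad \psi(T,\ep):=\ep\min\{\sqrt T,\,m(\ep)\}.
\]
By Stirling's formula $m(\ep)\sim\ln(1/\ep)/\ln\ln(1/\ep)$ as $\ep\to0$. Our two main results follow; their constants have not been optimized.

\begin{theorem}\label{th:upper}
There is a rule such that, on every filtered probability space, the induced conversion satisfies
\[
W(T,\ep)\le80\,\psi(T,\ep),\qquad\forall T\in\Ninf,\ \forall\ep\in(0,1].
\]
\end{theorem}

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] On every filtered probability space, every causal conversion satisfies
\[
W(T,\ep)\ge\tfrac1{24}\,\psi(T,\ep),\qquad\forall T\in\Ninf,\ \forall\ep\in(0,1].
\]
\item[(b)] Suppose that for every $n\in\N$ there is $B\in\F_{n+1}$ with $0<P(B\mid\F_n)<1$ a.s. Then every local conversion is causal, and so satisfies the same bound.
\end{enumerate}
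\end{theorem}

The lower bound needs some assumption. If $\Om$ is a single point, correlated sampling gives a local conversion with $W(\infty,\ep)\le2\ep$ (Angel and Spinka, 2019, Proposition 5). We do not know the best modulus on a filtration as in (b) when neither causality nor locality is required.

\section{Proof of Theorem \ref{th:upper}}\label{sec:upper}

Suppose that an early stopping probability changes by $\ep$. Under the quantile rule every later threshold moves, and each move costs $\ep$. One can halt this propagation by discarding $r$ and drawing a new uniform point in $(0,s]$, where $s$ is the remaining mass. If the point is drawn by rejection, it usually does not change at all when $s$ changes, and the new draw costs $\ep$ only once. This device is the correlated sampling of Kleinberg and Tardos (2002) and Holenstein (2007), applied to uniform laws on intervals.

We thus divide time into a small number of phases, with one draw for each. A phase must also be insensitive to changes that occur within it. We achieve this in two ways: by making the phase short, or by blurring its thresholds with an exponential delay. The $j$th round of the rule has one phase of each kind. It lasts at least $j$ periods, and after the first period of the next round the remaining mass is below $1/j!$.

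\subsection{The Rule}

For $j\ge0$ let
\[
\delta_j:=\frac1{2\cdot j!},\qquad f_j(s):=\min\bigl\{1,(s/\delta_j-1)^+\bigr\}.
\]
Thus $f_j$ vanishes on $[0,\delta_j]$ and equals $1$ on $[2\delta_j,1]$. We use the following independent random variables, all indices ranging over $\N$: $U_{j,n}$ and $Y_{i,k}$, which are uniform on $(0,1)$, and $\xi_n>0$, which are exponential with mean $1$. After a modification on a null set we have $\inf_kY_{i,k}=0$ everywhere, for every $i$. Fix $p\in\Delta$ and write $s_n=s_n(p)$.

\medskip\noindent\emph{Alarms.} For $j\in\N$ the $j$th alarm is
\[
M_j:=\min\{n\in\N\colon U_{j,n}f_j(s_{n-1})^2\ge f_j(s_n)^2\}.
\]
The inequality holds if $f_j(s_n)=0$ and fails if $f_j(s_n)=1$. Consequently,
\begin{equation}\label{eq:alarm}
s_n>\delta_j\ \text{ for }n<M_j,\qquad s_n<2\delta_j\ \text{ for }M_j\le n<\infty.
\end{equation}

\noindent\emph{Phases.} Set
\[
a_1:=1,\qquad b_j:=a_j+j,\qquad a_{j+1}:=\max\{b_j,M_j\}.
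\]
Round $j$ consists of the \emph{sharp} phase $[a_j,b_j)$, numbered $2j-1$, and the \emph{blurred} phase $[b_j,a_{j+1})$, numbered $2j$. These are intervals of integers. A blurred phase may be empty or infinite, and in the latter case there are no further rounds.

\medskip\noindent\emph{Firing.} Let $H$ be a nonempty phase of round $j$, with number $i$ and first element $h$. If $s_{h-1}=0$, the phase does not fire. Otherwise let $V$ be the first term of $Y_{i,1},Y_{i,2},\dots$ that is at most $s_{h-1}$, and let $c_n:=p_h+\dots+p_n$ for $n\in H$. A sharp phase \emph{fires} at the first $n\in H$, if any, with $c_n\ge V$. A blurred phase fires at the first $n\in H$, if any, with $e_n\ge\delta_j\xi_n$, where
\[
\tau:=(V-\delta_j)^+,\qquad e_n:=\min\{p_n,(c_n-\tau)^+\}.
\]
The number $e_n$ is the length of $(c_n-p_n,c_n]\cap(\tau,\infty)$, so that
\begin{equation}\label{eq:exposure}
e_h+\dots+e_n=(c_n-\tau)^+.
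\end{equation}

Let $N_p$ be the first time at which a phase fires, and $N_p=\infty$ if none does. This is a Borel function of $p$ and the random variables. Given the random variables, $p_1,\dots,p_n$ determine which alarms have occurred by time $n$ and when. They therefore determine the phases up to time $n$, and whether $N_p=n$.

Let $\G$ be the $\sigma$-algebra generated by the variables $U_{j,n}$. The phases are $\G$-measurable. Conditionally on $\G$, different phases use disjoint sets of independent variables. The next lemma completes the verification that we have defined a rule.

\begin{lemma}\label{lem:law}
For every $n\ge0$ we have $\prob(N_p>n\mid\G)=s_n$ a.s.
\end{lemma}

\begin{proof}
Condition on $\G$, and consider a phase $H$ with $s:=s_{h-1}>0$. By independence and induction over the phases, it suffices to show that for $n\in H$ the phase has not fired by time $n$ with probability $s_n/s=1-c_n/s$. The variable $V$ is uniform on $(0,s]$, which settles the case of a sharp phase.

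In a blurred phase of round $j$ we have $n<M_j$. Writing $c=c_n$ and $\delta=\delta_j$, we get $c<s-\delta$ from \eqref{eq:alarm}. The variable $\tau$ has an atom of mass $\delta/s$ at $0$ and density $1/s$ on $(0,s-\delta]$. By \eqref{eq:exposure} the required probability is
\[
\E\bigl[e^{-(c-\tau)^+/\delta}\bigr]
=\frac1s\left(\delta e^{-c/\delta}+\int_0^ce^{-(c-t)/\delta}\,\mathrm dt+(s-\delta-c)\right)=1-\frac cs,
\]
as claimed.
\end{proof}

\subsection{Stability of the Rule}

We begin with the alarms. The square in their definition is what avoids the logarithm that appeared in the hazard rule.

\begin{lemma}\label{lem:alarm}
If $p\preceq q$ then $M_j(q)\le M_j(p)$ and
\[
\prob(M_j(p)\ne M_j(q))\le4\,d(p,q)/\delta_j.
\]
\end{lemma}

\begin{proof}
Let $x_n=f_j(s_n(p))^2$ and $y_n=f_j(s_n(q))^2$. The function $f_j$ is nondecreasing and log-concave. Hence, for $s>\delta_j$ and $u\ge0$, the ratio $f_j(s-u)/f_j(s)$ is nondecreasing in $s$ and nonincreasing in $u$. As $s_{n-1}(q)\le s_{n-1}(p)$ and $q_n\ge p_n$, we obtain $y_nx_{n-1}\le x_ny_{n-1}$; this is trivial when $y_{n-1}=0$. So Lemma \ref{lem:hazard} applies with $M=M_j(p)$ and $M'=M_j(q)$.

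Since $f_j$ has Lipschitz constant $1/\delta_j$, \eqref{eq:order} gives $x_n-y_n\le2\sqrt{x_n}\,d(p,q)/\delta_j$. It remains to note that
\[
\E\Bigl[\frac1{\sqrt{x_{M-1}}}\Bigr]
=\sum_{n\colon x_{n-1}>0}\frac{x_{n-1}-x_n}{\sqrt{x_{n-1}}}+\sqrt{x_\infty}
\le2\sum_{n\in\N}\bigl(\sqrt{x_{n-1}}-\sqrt{x_n}\bigr)+\sqrt{x_\infty},
\]
which is at most $2$.
\end{proof}

\begin{proposition}\label{prop:upper}
For all $p,q\in\Delta$ and all $J\in\N$,
\begin{equation}\label{eq:affine}
\prob(N_p\ne N_q)\le40J\,d(p,q)+\frac4{J!}.
\end{equation}
The last term may be omitted if $p,q\in\Delta_T$ and $T\le J(J+1)/2$.
\end{proposition}

\begin{proof}
By passing through $p\wedge q$, it suffices to prove half of this bound when $p\preceq q$. Put $\eta=d(p,q)$.

Let $j^*$ be the least $j<J$ with $M_j(p)\ne M_j(q)$, and $j^*=J$ if there is none. For $j\le j^*$ the times $a_j$ and $b_j$ are the same under $p$ and $q$. By Lemma \ref{lem:alarm},
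\[
\kappa:=a_{j^*+1}(q)\le a_{j^*+1}(p).
\]
Thus $p$ and $q$ divide $[1,\kappa)$ into the same phases, at most $2J$ in number, the last of which may continue further under $p$. Both $j^*$ and $\kappa$ are $\G$-measurable. Call a disagreement $N_p\ne N_q$ \emph{early} if $\min\{N_p,N_q\}<\kappa$, and \emph{late} otherwise.

\medskip\noindent\emph{Late disagreements.} These require that $\kappa<\infty$ and that one of $N_p,N_q$ exceed $\kappa$. Since $\kappa\ge M_{j^*}(q)$, Lemma \ref{lem:law}, \eqref{eq:order}, and \eqref{eq:alarm} bound their probability given $\G$ by
\[
s_\kappa(p)+s_\kappa(q)\le\eta+4\delta_{j^*}.
\]
For $j<J$, Lemma \ref{lem:alarm} gives $\prob(j^*=j)\le4\eta/\delta_j$. A late disagreement therefore has probability at most
\begin{equation}\label{eq:late}
\eta+16(J-1)\eta+4\delta_J\le16J\eta+\frac2{J!}.
\end{equation}
The term $4\delta_J$ comes from the event $\{j^*=J\}$, on which $\kappa\ge b_J>J(J+1)/2$. If $p,q\in\Delta_T$ with $T\le J(J+1)/2$, then on this event $\min\{N_p,N_q\}\ge\kappa$ implies $N_p=N_q=\infty$ a.s., and the term can be dropped.

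\medskip\noindent\emph{Early disagreements.} Condition on $\G$. Let $H\subseteq[1,\kappa)$ be one of the common nonempty phases, in round $j\le J$ and with first element $h$. Set
\[
s:=s_{h-1}(p),\qquad s':=s_{h-1}(q),\qquad\eta_H:=\sum_{n\in H}(q_n-p_n).
\]
A disagreement with $\min\{N_p,N_q\}\in H$ requires two conditionally independent events. The first is $N_q\ge h$, and it has probability $s'$; we may therefore assume $s'>0$. The second is that the firing of the phase within $H$ is not the same under $p$ and $q$. This can happen in three ways, and we multiply the probability of each by $s'$.
\begin{enumerate}
\item[(i)] $V(p)\ne V(q)$. This occurs exactly when $V(p)\in(s',s]$, so the contribution is $s'(s-s')/s\le\eta$.
\item[(ii)] $V(p)=V(q)$ and the phase is sharp. Then $c_n(p)<V(q)\le c_n(q)$ for one of the $j$ times $n\in H$. As $V(q)$ is uniform on $(0,s']$, the contribution is at most $j\eta_H$.
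\item[(iii)] $V(p)=V(q)$ and the phase is blurred. Then $\tau$ is common to $p$ and $q$, so $e_n(p)\le e_n(q)$ for all $n\in H$, and \eqref{eq:exposure} gives $\sum_{n\in H}(e_n(q)-e_n(p))\le\eta_H$. We must have $e_n(p)<\delta_j\xi_n\le e_n(q)$ for some $n\in H$. The density of $\xi_n$ is at most $1$, so this has probability at most $\eta_H/\delta_j$. Moreover $s'\le2\delta_{j-1}$: for $j=1$ this is trivial, and for $j\ge2$ it follows from \eqref{eq:alarm}, because $h-1\ge a_j\ge M_{j-1}(q)$. Since $\delta_{j-1}=j\delta_j$, the contribution is at most $2j\eta_H$.
\end{enumerate}
There are at most $2J$ phases and $\sum_H\eta_H\le\eta$. Hence an early disagreement has probability at most $4J\eta$. Adding \eqref{eq:late} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\rho,\rho'$ have horizon $T$ and $d(\rho,\rho')\le\ep$. Apply Proposition \ref{prop:upper} to $\rho(\om)$ and $\rho'(\om)$ and integrate over $\om$. The choice $J=m(\ep)$ gives $D(\mu_\rho,\mu_{\rho'})\le44\,m(\ep)\ep$. If $T$ is finite, then $J=\lfloor2\sqrt T\rfloor$ satisfies $J\ge\sqrt T$ and $J+1\ge2\sqrt T$. The last term of \eqref{eq:affine} can then be omitted, and $D(\mu_\rho,\mu_{\rho'})\le80\sqrt T\,\ep$.
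\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}

The idea is to release mass slowly from time $1$, and to let it accumulate at later times in the way a counter in base $K$ does. Each digit is represented by a block of equal atoms. If the release hardly disturbs the atoms already present in a block, then causality forces the coupling to fill these atoms in the order in which the mass arrives. On that block the coupling then resembles the quantile rule, and a change in one atom displaces about $K$ atoms. Otherwise the release disturbs all $K$ blocks, and these disturbances add up.

\begin{proposition}\label{prop:lower}
Let $K\ge2$ be an integer, let $T\ge K^2+1$, and let $\theta=K^{-K}$. Suppose that a causal coupling satisfies
\[
\prob(N_p\ne N_q)\le L\,d(p,q)\qquad\text{for all }p,q\in\Delta_T\text{ with }d(p,q)\ge\theta.
\]
Then $L\ge(K-1)/5$.
\end{proposition}

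\begin{proof}
Only finitely many distributions are involved, so we ignore null sets. Divide the times $2,\dots,K^2+1$ into $K$ consecutive \emph{blocks} of $K$ \emph{slots} each. Let $x$ range over the grid $\{0,\theta,\dots,1-\theta\}$, and write $x=\sum_{j=1}^Kx_jK^{-j}$ with digits $x_j\in\{0,\dots,K-1\}$. For $v\in\{0,1\}^K$ define $p(v,x)\in\Delta_T$ as follows. It has mass $1-x$ at time $1$ and, for each $j$, mass $K^{-j}$ at each of the $x_j$ slots
\[
v_j+1,\ \dots,\ v_j+x_j
\]
of block $j$. It has no mass at $\infty$. Obtain $p'(v,x)$ from $p(v,x)$ by moving mass $\theta$ from time $1$ to $\infty$. Denote the corresponding random variables by $N(v,x)$ and $N'(v,x)$, and set
\begin{align*}
A_j(v,x)&:=\{N(v,x)\text{ is in block }j,\ N'(v,x)\ne N(v,x)\},\\
g_j&:=2^{-K}\sum_v\sum_x\prob(A_j(v,x)).
\end{align*}
For fixed $(v,x)$ the events $A_j(v,x)$ are disjoint, and their total probability is at most $L\theta$. The grid has $1/\theta$ points, so
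\begin{equation}\label{eq:budget}
g_1+\dots+g_K\le L.
\end{equation}

We now bound each $g_j$ from below. Fix $j$ and $v$, let $\delta=K^{-j}$, and fix a multiple $z\in[0,1)$ of $K\delta$. Put $z_k=z+k\delta$ for $0\le k\le K-1$, and define
\begin{align*}
S_k&:=\{N(v,z_k)\text{ is in block }j\},\\
B_{l,k}&:=\{N(v,z_k)\text{ is slot }v_j+l\text{ of block }j\},\qquad1\le l\le k,\\
c(v,z)&:=\sum_{z\le x<z+K\delta}\prob(A_j(v,x)).
\end{align*}
The events $B_{1,k},\dots,B_{k,k}$ partition $S_k$, and each has probability $\delta$.

\medskip\noindent\emph{Step 1: $S_k$ does not depend on $v_j$.}
The distribution $p(v,z_k)$ has no mass after block $j$. Hence $S_k$ is the complement of the event that $N(v,z_k)$ precedes block $j$. By causality this event is unaffected by $v_j$.

\medskip\noindent\emph{Step 2: the event}
\[
Z(v,z):=\bigcup_{1\le l\le k\le K-2}\bigl(B_{l,k}\,\triangle\,B_{l,k+1}\bigr)
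\]
\emph{has probability at most $2c(v,z)$.}
Let $1\le k\le K-2$ and $z_k\le x<z_{k+1}$. The numbers $x$ and $x+\theta$ have the same first $j-1$ digits, and the $j$th digit of each is at least $k$. So $p'(v,x)$ and $p(v,x+\theta)$ agree at all times up to and including slot $v_j+k$ of block $j$. Suppose that $N(v,x)$ is slot $v_j+l$ of this block for some $l\le k$. Outside $A_j(v,x)$ the variable $N'(v,x)$ has the same value, and by causality so does $N(v,x+\theta)$. Letting $x$ run from $z_k$ to $z_{k+1}-\theta$ we obtain
\[
\sum_{l=1}^k\prob(B_{l,k}\setminus B_{l,k+1})\le\sum_{z_k\le x<z_{k+1}}\prob(A_j(v,x)),
\]
because the events on the left are disjoint. As $\prob(B_{l,k})=\prob(B_{l,k+1})$, replacing each difference by the symmetric difference doubles the left side. Summing over $k$ proves the claim.

\medskip\noindent\emph{Step 3: the atoms are filled in order of arrival.}
On $S_{K-1}$ let $\ell$ be the least $k$ such that $S_k$ occurs. We claim that on $S_{K-1}\setminus Z(v,z)$,
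\begin{equation}\label{eq:slot}
N(v,z_{K-1})\text{ is slot }v_j+\ell\text{ of block }j.
\end{equation}
Indeed, consider a point of $B_{l,K-1}\setminus Z(v,z)$. It lies in $B_{l,k}$ for all $k\ge l$, and in particular in $S_l$. If it lay in $S_k$ for some $k<l$, it would lie in $B_{l',k}$ for some $l'<l$, and hence in $B_{l',K-1}$, which is disjoint from $B_{l,K-1}$. Thus $\ell=l$.

\medskip\noindent\emph{Step 4: shifting the block.}
Let $\bar v$ differ from $v$ in coordinate $j$ only. By Step 1, the event $S_{K-1}$ and the variable $\ell$ are the same for $v$ and $\bar v$. By \eqref{eq:slot}, $N(v,z_{K-1})\ne N(\bar v,z_{K-1})$ on $S_{K-1}\setminus(Z(v,z)\cup Z(\bar v,z))$. On the other hand, the two laws differ by moving a single atom between the first and last slots of block $j$, so their distance is $\delta\ge\theta$. Therefore
\[
L\delta\ge(K-1)\delta-2c(v,z)-2c(\bar v,z).
\]
Summing over the $1/(K\delta)$ values of $z$ and averaging over $v$ gives
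\[
\frac LK\ge\frac{K-1}K-4g_j.
\]
Finally, sum over $j$ and use \eqref{eq:budget} to get $L\ge K-1-4L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(a)]
Every $p\in\Delta$ is a randomized stopping time that does not depend on $\om$. Restricted to these, a causal conversion is a causal coupling on $I\times\Om$ whose modulus satisfies $w\le W$. Let $R=\min\{\sqrt T,m(\ep)\}$. If $R\le24$, the claim follows from $w(T,\ep)\ge\ep$.

Otherwise let $K=\lfloor R/2\rfloor$. Then $K^2+1\le T$ and
\[
K^K\le(2K-1)!\le(m(\ep)-1)!<1/\ep,
\]
so $\ep<\theta=K^{-K}$. If $p,q\in\Delta_T$ and $d(p,q)\ge\theta$, the segment from $p$ to $q$ can be cut into $\lceil d(p,q)/\ep\rceil\le2d(p,q)/\ep$ pieces of length at most $\ep$. Hence Proposition \ref{prop:lower} applies with $L=2w(T,\ep)/\ep$, and
\[
\frac{w(T,\ep)}\ep\ge\frac{K-1}{10}\ge\frac{R-4}{20}\ge\frac R{24},
\]
as required.
\end{proof}

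\begin{proof}[Proof of Theorem \ref{th:lower}(b)]
Suppose that the event $A=\{\rho_k=\rho'_k\text{ for all }k\le n\}\in\F_n$ has probability $1$, and let $B\in\F_{n+1}$ be as in the statement. Let $\rho''$ equal $\rho'$ on $A\setminus B$ and $\rho$ elsewhere. Then $\rho''_k=\rho_k$ for $k\le n$, and $A\setminus B\in\F_{n+1}$, so $\rho''$ is a randomized stopping time.

By locality $\mu_{\rho''}=\mu_\rho$ a.s.\ on $I\times B$. By Fubini's theorem, for almost every $r$ the event
\[
C_r:=\{\mu_{\rho''}(r,\cdot)=n\}\,\triangle\,\{\mu_\rho(r,\cdot)=n\}\in\F_n
\]
satisfies $\int_{C_r}P(B\mid\F_n)\,\mathrm dP=P(C_r\cap B)=0$, and hence $P(C_r)=0$. Thus $\{\mu_{\rho''}=n\}=\{\mu_\rho=n\}$ a.s. The same argument with the complement of $B$ gives $\{\mu_{\rho''}=n\}=\{\mu_{\rho'}=n\}$ a.s.
\end{proof}

\section{Stopping Problems and Stopping Games}\label{sec:games}

Solan, Tsirelson, and Vieille (2012) characterized equivalence by the equality of \emph{expected} payoffs in all stopping problems. The modulus of a conversion has a parallel meaning for \emph{realized} payoffs.

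Let $X=(X_n)_{n\in\Ninf}$ be an adapted process with values in $[0,1]$, where $\F_\infty=\F$. If $d(\rho,\rho')\le\ep$, the expected payoffs of $\rho$ and $\rho'$ differ by at most $\ep$. A simulation with common random numbers estimates this difference by $X_{\mu_\rho}-X_{\mu_{\rho'}}$. Given a conversion, define
\[
Q(T,\ep):=\sup\E_{\la\otimes P}\bigl[(X_{\mu_\rho}-X_{\mu_{\rho'}})^2\bigr],
\]
where the supremum is over all such $X$ and all $\rho,\rho'$ with horizon $T$ and $d(\rho,\rho')\le\ep$.

\begin{corollary}
The conversion of Theorem \ref{th:upper} satisfies $Q\le80\psi$. Every causal conversion satisfies $Q\ge\psi/48$.
\end{corollary}

\begin{proof}
It suffices to show that $W/2\le Q\le W$. The second inequality is clear. For the first, fix $\rho,\rho'$ and choose constants $X_n\in\{0,1\}$, $n\in\Ninf$, by independent fair coin tosses. The average of the second moment over this choice is $D(\mu_\rho,\mu_{\rho'})/2$, so some choice attains at least this value.
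\end{proof}

In a stopping game with $k$ players, player $i$ converts her randomized stopping time $\rho^i$ using her own number $r_i$, and these numbers are independent. The \emph{outcome} is the first time at which someone stops, together with the set of players who stop then. With $\om$, it determines all payoffs. Let $W_k(T,\ep)$ be the supremum of the probability that the outcome changes when each $\rho^i$ is changed by at most $\ep$, all stopping times having horizon $T$, and $\om,r_1,\dots,r_k$ being held fixed.

\begin{corollary}
If all players use the conversion of Theorem \ref{th:upper}, then $W_k\le80k\psi$. If at least one player uses a causal conversion, then $W_k\ge\psi/24$.
\end{corollary}

\begin{proof}
The outcome changes only if the realized time of some player does, which gives the first bound. For the second, let all other players never stop. The game then ends at the realized time of the player who uses a causal conversion, and Theorem \ref{th:lower} applies.
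\end{proof}

\end{document}
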